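# Optimal Sampling Density for Analytic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the active learning problem for analytic regression functions to first order, in every dimension. Suppose that the target extends holomorphically to a domain $D\subset\mathbb C^d$ around the input space. We show that the minimax mean integrated squared error, over all sequential sampling schemes and all estimators, is asymptotic to
$$\frac{(\frac12\log n)^d}{n}\Big(\int\sqrt{\mathfrak C_D\,q\,v}\Big)^2 .$$
Here $q$ is the test density and $v$ is the noise variance. The local function complexity $\mathfrak C_D$ is the density of a complex Monge–Ampère measure. A single scheme attains this risk without knowing $D$ or $v$. No scheme improves on it outside a null set of targets, and every optimal scheme must sample in proportion to $\sqrt{\mathfrak C_Dqv}$. Isolated singularities at known points are allowed, and then optimal sampling can improve the rate as well as the constant. We also find the exact optimal learning curve of Gaussian process regression with the Gaussian kernel.

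## 1 Introduction

When labels are costly, one would like to request them where the target is complicated, where the noise is strong, and where predictions will be needed. Worst-case theory gives little guidance, since adaptive sampling does not improve the rate over Hölder balls (Castro et al., 2005). Panknin, Müller and Nakajima (2021), henceforth PMN, therefore studied the leading constant. For local polynomial smoothing of odd order $Q$ with oracle bandwidths, they found the best training density to be
$$p\propto[\mathfrak C_Q\,q]^{\frac{2(Q+1)+d}{4(Q+1)+d}}\;v^{\frac{2(Q+1)}{4(Q+1)+d}}. \tag{1}$$
The *local function complexity* (LFC) $\mathfrak C_Q$ is a rescaled reciprocal determinant of the locally optimal bandwidth.

PMN aimed at a scheme that is optimal, robust and model-agnostic. We use these words in a strong sense.

**Properties of sampling schemes.** For us, a scheme is

- **optimal** if no sequential design, combined with any estimator, has smaller risk to first order;
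- **robust** if it needs to know neither the regularity of the target nor the noise level;
- **model-agnostic** if the complexity that guides it belongs to the regression problem and not to a chosen predictor.

Formula (1) does not reach this far. It compares i.i.d. designs for one oracle predictor, and it changes with $Q$. PMN propose to regard the LFC of the highest applicable order as the true one, but for analytic targets, including both of their benchmarks, there is no highest order. Their non-isotropic theory also ends in a conjecture unless the Hessian is definite.

We identify the true, non-isotropic LFC for analytic targets and construct a scheme with all three properties. The idea is that, at accuracy $e^{-t}$, a function holomorphic in $D$ looks band-limited near each interior input $x$. Its frequencies fill $t\mathcal B_x$, where the convex body $\mathcal B_x$ is determined by a Monge–Ampère equation on $D$. The volume of $\mathcal B_x$ replaces the reciprocal determinant of the bandwidth. The optimal density then has the exponents that (1) suggests for $Q=\infty$, but its LFC is non-local and differs from the one that high derivatives suggest.

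We state and prove the main theorem in Sec. 2. Fixed training densities and the Gaussian kernel are treated in Sec. 3. We discuss related work in Sec. 4, compute examples in Sec. 5, and conclude in Sec. 6. The analytic lemmas are proved in the appendices.

## 2 Analyzing Optimal Training in the Analytic Case

We write $B(x,r)$ for a ball in $\mathbb C^d$, put $z^2=\sum_kz_k^2$, and abbreviate plurisubharmonic by psh. The constants $C,c>0$ may change from line to line.

### 2.1 Preliminaries

The input space $\mathcal X\subset\mathbb R^d$ is the closure of a bounded Lipschitz domain. The test density $q$ and the noise variance $v$ are continuous and strictly positive on $\mathcal X$. We observe
$$y_i=f(x_i)+\sqrt{v(x_i)}\,\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. }\mathcal N(0,1).$$
For each budget $n$, a *scheme* chooses $x_1,\dots,x_n\in\mathcal X$ sequentially, using past labels and auxiliary randomness, and returns an estimate $\hat f_n$. Its design is $\nu_n$, the empirical distribution of the $x_i$. Its risk is
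$$\mathrm{MISE}_n(f)=\mathbb E\|\hat f_n-f\|_q^2,\qquad \|g\|_q^2=\int_{\mathcal X}g^2q .$$

Fix a finite set $S\subset\mathcal X$ of possible singular points and an exponent $\gamma>0$. The reader may take $S=\emptyset$ on a first reading. Put $\mathcal X_0=\mathcal X^\circ\setminus S$ and
$$\delta(z)=\prod_{s\in S}|z-s|,\qquad T_j=\bigcup_{x\in\mathcal X\setminus S}B(x,\delta(x)/j),$$
with $\delta\equiv1$ if $S=\emptyset$. We only use $j\ge j_0$, where $j_0$ is so large that $\delta(x)/2\le\delta\le2\delta(x)$ on each of these balls.

A *neighborhood* is a bounded open set $W\subset\mathbb C^d$ that is invariant under conjugation and contains some $T_j$. Let $H(W)$ be the real Hilbert space of holomorphic functions on $W$ with $g(\bar z)=\overline{g(z)}$ and
$$\|g\|_W^2=\int_W|g|^2\delta^{-2d-2\gamma}<\infty .$$

**Definition 1.** A neighborhood $D$ is *admissible* if it is connected and hyperconvex. The latter means that some continuous negative psh function on $D$ tends to $0$ at $\partial D$.

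Convex neighborhoods are admissible, and so are simply connected ones when $d=1$. For $S=\emptyset$, every function that is real-analytic near $\mathcal X$ lies in $H(D)$ for some admissible $D$: take a low sublevel set of the function $V$ of Sec. 3.2.

For a finite-dimensional model $E\subset C(\mathcal X)$, let $P_E$ be the orthogonal projection onto $E$ in $L^2(q)$, with kernel $K_E$. The *leverage* of $E$ is
$$\ell_E(x)=q(x)K_E(x,x)=q(x)\sup\{g(x)^2:g\in E,\ \|g\|_q\le1\}.$$
It integrates to $\dim E$, so it counts parameters per unit volume.

**Lemma 2** (Appendix A). *Fix $j$. For $g\in H(T_j)$, $x\in\mathcal X\setminus S$ and integers $N\ge1$,*
$$|g(x)|\le C\delta(x)^\gamma\|g\|_{T_j},\qquad |g(x)|\le CN^d\big(\delta(x)^{-d/2}\|g\|_q+4^{-N}\|g\|_{T_j}\big). \tag{2}$$
*If $t\ge1$ and $\|g\|_{T_j}\le e^t\|g\|_q$ on a subspace $E$, then for all measurable $A\subset\mathcal X$,*
$$\dim E\le Ct^{d+1},\qquad \int_A\sqrt{\ell_E}\le t^{d/2}\,\omega_j(\operatorname{vol}A), \tag{3}$$
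*where $\omega_j$ is bounded and $\omega_j(s)\to0$ as $s\to0$.*

We extend elements of $H(W)$ by zero to $S$. By (2) and Cauchy's estimates, balls of $H(W)$ are bounded and equicontinuous on $\mathcal X$.

Let $E_t(W)$ be the spectral subspace of the form $\|\cdot\|_q^2$ on $H(W)$ for the interval $[e^{-2t},\infty)$. Then
$$\|g\|_W\le e^t\|g\|_q\ \text{ on }E_t(W),\qquad \|g-P_{E_t(W)}g\|_q\le e^{-t}\|g\|_W\ \text{ on }H(W). \tag{4}$$
By (3), $E_t(W)$ is finite-dimensional.

### 2.2 Non-isotropic Local Function Complexity

Let $D$ be admissible and $R=\sup_D|\operatorname{Im}z|$. The relative extremal function is
$$u(z)=\sup\{\phi(z):\phi\text{ psh on }D,\ \phi\le1,\ \phi\le0\text{ on }\mathcal X\setminus S\}. \tag{5}$$
For $d=1$ it is the harmonic function on $D\setminus\mathcal X$ with boundary values $0$ on $\mathcal X$ and $1$ on $\partial D$.

**Lemma 3** (Appendix B). *For every $x\in\mathcal X_0$ there is a norm $h_x\ge|\cdot|/R$ on $\mathbb R^d$ such that*
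$$u(x'+iy)=(1+o(1))\,h_x(y)\qquad\text{as }(x',y)\to(x,0).$$
*Let $\mathcal B_x=\{\xi:\xi\cdot y\le h_x(y)\text{ for all }y\}$. With $dd^c=2i\partial\bar\partial$, the restriction of $(dd^cu)^d$ to $\mathcal X_0$ is $d!\operatorname{vol}(\mathcal B_x)\,dx$.*

**Definition 4.** The *local function complexity* of $H(D)$ is
$$\mathfrak C_D(x)=(2\pi)^{-d}\operatorname{vol}(\mathcal B_x),\qquad x\in\mathcal X_0 .$$

By Lemma 3, $\mathcal B_x$ depends continuously on $x$, and $\mathfrak C=\mathfrak C_D$ is continuous and bounded away from zero. The next two lemmas show that no frequency outside $t\mathcal B_x$ occurs at accuracy $e^{-t}$, and that every frequency inside it does.

**Lemma 5** (Appendix C). *For every compact $A\subset\mathcal X_0$ and $\epsilon>0$ there is a compact $\mathcal Z\subset D$ with the following property. Let $W\supset\mathcal Z$ be a neighborhood, and let $E_t\subset H(W)$ be subspaces on which $\|g\|_W\le e^{t+o(t)}\|g\|_q$. Then $\ell_{E_t}\le(1+\epsilon)t^d\mathfrak C$ on $A$ for all large $t$.*

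A *symbol* is a smooth function $a(x,\xi)\in[0,1]$ that is even in $\xi$ and has compact support in the open set $\{(x,\xi):x\in\mathcal X_0,\ \xi\in\mathcal B_x^\circ\}$. Put
$$\kappa_x(z)=(2\pi)^{-d}\int a(x,\xi)e^{i\xi\cdot z}d\xi .$$
Plancherel's theorem gives
$$\|\kappa_x\|_{L^2(\mathbb R^d)}^2\le\kappa_x(0)\le\mathfrak C(x). \tag{6}$$
A suitable symbol makes $\kappa_x(0)$ arbitrarily close to $\mathfrak C(x)$ on any given compact subset of $\mathcal X_0$.

**Lemma 6** (Appendix C). *For every symbol there is $c>0$ such that, for all large $t$ and all $x\in\mathcal X$, some $g_{t,x}\in H(D)$ satisfies*
$$\|g_{t,x}\|_D\le e^{(1-c)t},\qquad \sup_{x'\in\mathcal X}\big|g_{t,x}(x')-t^d\kappa_x(t(x'-x))e^{-t|x'-x|^2}\big|\le e^{-ct}.$$

Call a family of models $E_t\subset H(D)$ *matched to $D$* if it satisfies both inequalities in (4), with $W=D$, up to factors $e^{o(t)}$. This notion does not depend on $q$. All matched models have the same local complexity.

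**Theorem 7.** *If $(E_t)$ is matched to $D$, then $t^{-d}\ell_{E_t}\to\mathfrak C$ locally uniformly on $\mathcal X_0$. Moreover, $\sqrt{\mathfrak C}$ is integrable and $t^{-d/2}\sqrt{\ell_{E_t}}\to\sqrt{\mathfrak C}$ in $L^1(\mathcal X)$.*

*Proof.* Lemma 5 gives the upper bound. For the lower bound, let $x$ range over a compact subset of $\mathcal X_0$ and put $g=P_{E_t}g_{t,x}$. Then $\|g-g_{t,x}\|_q\le e^{-ct+o(t)}$ and $\|g-g_{t,x}\|_D\le e^{t+o(t)}$. Applying (2) with $N=\lceil t\rceil$ gives $g(x)=t^d\kappa_x(0)+o(1)$. By (6),
$$\|g\|_q^2\le\|g_{t,x}\|_q^2\le t^d\big(q(x)\kappa_x(0)+o(1)\big).$$
Hence $t^{-d}\ell_{E_t}(x)\ge\kappa_x(0)-o(1)$, and we let $\kappa_x(0)$ approach $\mathfrak C(x)$. Finally, (3) shows that $t^{-d/2}\sqrt{\ell_{E_t}}$ is uniformly integrable. ∎

### 2.3 Optimal Sampling

Unless stated otherwise, $t=\frac12\log n$ from now on. Define
$$\mathcal E_D=\Big(\int_{\mathcal X}\sqrt{\mathfrak C_Dqv}\Big)^2,\qquad p^*_D=\sqrt{\mathfrak C_Dqv/\mathcal E_D},\qquad r_n=\mathcal E_D\,\frac{t^d}{n}.$$

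Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $H(D)$ that diagonalizes $\|\cdot\|_q^2$, ordered by decreasing eigenvalue. The eigenvalues are positive by the identity theorem. Let $\Pi$ be the law of $\sum_jj^{-1}\zeta_j\varphi_j$, with $\zeta_j$ i.i.d. standard normal. This is a centered Gaussian measure on $H(D)$, so it charges every ball around $0$.

A Borel set is *Haar null* if some Borel probability measure vanishes on all its translates. This is the usual substitute for Lebesgue measure zero in infinite dimensions (Christensen, 1972).

**Theorem 8 (Optimal sampling).**

*(a) There is one scheme, depending only on $\mathcal X,q,S,\gamma$, such that for every $v$, every admissible $D$ and every $M<\infty$,*
$$\limsup_{n\to\infty}\ \sup_{\|f\|_D\le M}\mathrm{MISE}_n(f)/r_n\le1. \tag{7}$$

*(b) Take any scheme, possibly depending on $D$ and $v$. For every $f_0\in H(D)$ and $M>0$,*
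$$\liminf_{n\to\infty}\ \sup_{\|f-f_0\|_D\le M}\mathrm{MISE}_n(f)/r_n\ge1 .$$
*Moreover, all $f$ outside a Haar null subset of $H(D)$ satisfy $\limsup_n\mathrm{MISE}_n(f)/r_n\ge1$. If $d\ge2$, this holds with $\liminf$.*

*(c) Suppose that a scheme satisfies (7) for some $M>0$, and draw $f$ from $\Pi$ conditioned on $\|f\|_D\le M$. Then $\nu_n\to p_D^*$ weakly in probability.*

We prove (a) in Sec. 2.4. Parts (b) and (c) rest on one inequality, which is linear in the design and holds for every realization of it.

**Proposition 9.** *Let $f-f_0$ be a centered Gaussian process with continuous paths on $\mathcal X$ and reproducing kernel Hilbert space $\mathbb H$. Let $t=t_n\to\infty$ be any sequence. Suppose that for every symbol there are $\tilde g_{n,x}\in\mathbb H$ such that, for large $n$ and uniformly in $x,x'\in\mathcal X$,*
$$\begin{gathered}\|\tilde g_{n,x}\|_{\mathbb H}^2\le n,\qquad \tilde g_{n,x}(x)=t^d\kappa_x(0)+o(1),\\ |\tilde g_{n,x}(x')|\le(1+o(1))\,t^d|\kappa_x(t(x'-x))|+o(1).\end{gathered} \tag{8}$$
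*Then for all $\theta\in C(\mathcal X)$ and $\epsilon>0$ there is $c>0$ such that, for large $n$ and every scheme, with probability at least $1-e^{-ct^d}$,*
$$\|\hat f_n-f\|_q^2\ge\mathcal E_D\frac{t^d}n\Big(2\int\theta p_D^*-\int\theta^2d\nu_n-\epsilon\Big). \tag{9}$$

*Proof.* The sampling rule contributes a factor to the likelihood that does not involve $f$. The posterior is therefore Gaussian, and its covariance is the reproducing kernel of the norm
$$\|g\|_*^2=\|g\|_{\mathbb H}^2+\sum_ig(x_i)^2/v(x_i).$$
Let $\mu_j$ be the eigenvalues of this covariance on $L^2(q)$. For $\eta\in(0,1)$ put $\mu_j'=\mu_j/(1+\eta n\mu_j)$ and $\tau=\sum_j\mu_j'$. Diagonalizing $\|\cdot\|_*$ and $\|\cdot\|_q$ simultaneously gives
$$\tau=\int_{\mathcal X}\sup_{g\in\mathbb H}\big\{2g(x)-\|g\|_*^2-\eta n\|g\|_q^2\big\}\,q(x)\,dx .$$

At $x\in\mathcal X_0$ we insert $g=\psi(x)\tilde g_{n,x}/n$, where $\psi=\theta\sqrt{\mathcal E_Dv/(q\mathfrak C)}$ is bounded and continuous. We apply (8) before integrating over $x$.

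The function $F(x,s)=q(x)\psi(x)^2\kappa_x(s)^2$ is continuous, compactly supported in $x$, and bounded by $C(1+|s|)^{-d-1}$. Hence, uniformly in $x'\in\mathcal X$ and by (6),
$$t^{2d}\int F(x,t(x'-x))\,dx=t^d\int F(x'-s/t,s)\,ds\le t^d\big(\mathcal E_D\theta(x')^2v(x')+o(1)\big).$$
We use this bound at each $x'=x_i$, and also integrate it against $q(x')$. For every realized design, this yields
$$\tau\ge\frac{t^d}n\Big(2\int q\psi\,\kappa_x(0)\,dx-\mathcal E_D\int\theta^2d\nu_n-\eta\,\mathcal E_D\int\theta^2vq-o(1)\Big). \tag{10}$$
By dominated convergence, the first integral approaches $\mathcal E_D\int\theta p_D^*$ as $\kappa_x(0)$ approaches $\mathfrak C(x)$.

Now take $\lambda=\eta^2n$, so that $\lambda\mu_j'\le\eta$. Given the data, a Gaussian integration shows that for any value of $\hat f_n$,
$$\mathbb E\,e^{-\lambda\|\hat f_n-f\|_q^2}\le\prod_j(1+2\lambda\mu_j)^{-1/2}\le\prod_j(1+2\lambda\mu'_j)^{-1/2}\le e^{-\lambda(1-\eta)\tau}.$$
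By Markov's inequality, the loss is below $(1-\eta)\tau-\eta t^d/n$ with probability at most $e^{-\eta^3t^d}$. Together with (10), a suitable symbol and a small $\eta$ give (9). ∎

*Proof of Theorem 8(b).* We first verify (8) for $f-f_0\sim\Pi$, whose norm is $\|\sum c_j\varphi_j\|_{\mathbb H}^2=\sum j^2c_j^2$. Let $t'=(2+d/\gamma)t$, and let $\tilde g_{n,x}$ be the projection of $g_{t,x}$ onto $E_{t'}(D)$. By (3),
$$\|\tilde g_{n,x}\|_{\mathbb H}\le Ct^{d+1}e^{(1-c)t}\le\sqrt n .$$
The remainder $g=g_{t,x}-\tilde g_{n,x}$ satisfies $\|g\|_D\le e^t$ and $\|g\|_q\le e^{t-t'}$. Apply the first bound in (2) where $\delta\le e^{-2t/\gamma}$, and the second with $N=\lceil2t\rceil$ elsewhere. This gives $\sup_{\mathcal X}|g|\le Ct^de^{-t}$, and (8) follows from Lemma 6.

Let $A_n=\{f:\mathrm{MISE}_n(f)\le(1-2\epsilon)r_n\}$. For $f\in A_n$, the loss is below $(1-\epsilon)r_n$ with probability at least $\epsilon$. Thus (9) with $\theta\equiv1$ gives, for every $f_0$,
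$$\Pi(A_n-f_0)\le\epsilon^{-1}e^{-ct^d}.$$
Since $\Pi$ charges the ball of radius $M$, the set $A_n$ eventually fails to contain the ball around $f_0$. This proves the first claim.

By Fatou's lemma, every translate of $\liminf_nA_n$ is $\Pi$-null. If $d\ge2$, the bound is summable in $n$, so the same holds for $\limsup_nA_n$ by the Borel–Cantelli lemma. Take the union over rational $\epsilon$. ∎

*Proof of Theorem 8(c).* Let $\phi\in C(\mathcal X)$ with $|\phi|\le1$, and let $s\in(0,1)$. Apply (9) to $\theta=\sqrt{1\pm s\phi}$, and use $2\sqrt{1+x}\ge2+x-x^2$ for $|x|\le1$. With probability tending to one, also after conditioning on the ball,
$$\|\hat f_n-f\|_q^2/r_n\ge1+s\Big|\int\phi\,d\nu_n-\int\phi\,p_D^*\Big|-s^2-\epsilon .$$
Taking expectations and using (7) gives $\limsup_n\mathbb E|\int\phi\,d\nu_n-\int\phi p_D^*|\le s+\epsilon/s$. Let $\epsilon\to0$ and then $s\to0$. ∎

### 2.4 The Active Learning Procedure

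The density $p_D^*$ depends on the unknown domain, and it must be chosen before most of the budget is spent. This is possible because the squared bias of a model is much easier to estimate than the function itself.

Given a pilot $\tilde f$, a model $E$, and $m$ new labels with inputs drawn from a density $p$, define
$$\hat f_{E,p}=P_E\tilde f+\frac1m\sum_{i=1}^m\frac{q(x_i)}{p(x_i)}\big(y_i-\tilde f(x_i)\big)K_E(x_i,\cdot).$$
We require $p>0$ wherever $\ell_E>0$, and we set the estimate to $0$ if $E=\{0\}$. Put $\tilde v=v+(f-\tilde f)^2$. Given the pilot, the error $Z=\hat f_{E,p}-P_Ef$ is centered. Bounding variances by second moments gives
$$\mathbb E\|Z\|_q^2\le\frac1m\int\frac{\ell_E\,q\,\tilde v}{p},\qquad \mathbb E\langle Z,g\rangle_q^2\le\frac{\sup(q\tilde v/p)}m\|g\|_q^2 . \tag{11}$$

Let $W_1,W_2,\dots$ enumerate the neighborhoods that are unions of some $T_j$ with finitely many balls of rational center and radius. Fix a dense sequence in $\mathcal X$. Set $L=\lceil\log\log n\rceil$, $J=\lceil n^{1/4}\rceil$ and $m=\lfloor n/L\rfloor$. Write $P_k$ and $\ell_k$ for the projection and the leverage of $E_t(W_k)$.

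**Algorithm.** For the finitely many $n$ at which a step is undefined, return $0$.

1. *Pilot.* Query each of the first $J$ points of the dense sequence $J$ times. Let $\tilde f(x)$ and $\hat v(x)$ be the sample mean and sample variance at the point nearest to $x$.

2. *Choice of the domain.* Let $\bar E=E_t(T_j)$, where $j\le L$ is maximal subject to $\bar I^2\le Lt^d$, with $\bar I=\int\sqrt{\ell_{\bar E}\,q}$. Put $\bar p=\frac12q+\frac12\sqrt{\ell_{\bar E}\,q}/\bar I$. From $m$ labels each, compute two independent copies $\hat f_{(1)},\hat f_{(2)}$ of $\hat f_{\bar E,\bar p}$. For $k\le L$ set
$$\hat b_k=\langle\hat f_{(1)}-P_k\hat f_{(1)},\hat f_{(2)}\rangle_q,\qquad \hat I_k=\int\sqrt{\ell_k\,q\,\hat v}.$$
Let $\hat k$ minimize $4\hat b_k+\hat I_k^2/n$.

3. *Training.* Draw the remaining $n'=n-J^2-2m$ inputs from $\hat p=\sqrt{\ell_{\hat k}\,q\,\hat v}/\hat I_{\hat k}$. Return $\hat f_{E,\hat p}$ with $E=E_t(W_{\hat k})$.

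*Proof of Theorem 8(a).* Fix $v$, $D$, $M$ and $\epsilon>0$. All bounds below are uniform over $\|f\|_D\le M$.

**The pilot.** Let $\rho=\sup_{\mathcal X}\max(\tilde v/\hat v,\hat v/v)\ge1$. At each pilot point, the variables $\tilde f-f$, $\hat v/v-1$ and $v/\hat v-1$ have $L^a$ norm $O(J^{-1/2})$ for every fixed $a>2$. Their maxima over the $J$ points therefore have $L^a$ norm $O(J^{1/a-1/2})$. By continuity of $v$ and equicontinuity of the targets, $\rho\to1$ in every $L^a$.

**A good candidate.** Choose $j$ with $T_j\subset D$, and a compact $A\subset\mathcal X_0$ with $\omega_j(\operatorname{vol}(\mathcal X\setminus A))\le\epsilon$. Take $\mathcal Z$ from Lemma 5. By compactness, some $W_{k_0}$ satisfies $\mathcal Z\cup T_j\subset W_{k_0}\subset D$. Lemma 5 and (3) give, for large $n$,
$$I:=\int\sqrt{\ell_{k_0}qv}\le t^{d/2}\Big(\sqrt{(1+\epsilon)\mathcal E_D}+\epsilon\sup\sqrt{qv}\Big). \tag{12}$$
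Also by (3), the index $j$ selected in Step 2 tends to infinity. For large $n$ we therefore have $k_0\le L$ and, by (4),
$$\|f-P_{k_0}f\|_q^2\le M^2/n,\qquad \|f-P_{\bar E}f\|_q^2\le M^2/n. \tag{13}$$

**The selection.** Let $\beta_k=P_{\bar E}f-P_kP_{\bar E}f$ and $b_k=\|\beta_k\|_q^2$, and write $\hat f_{(i)}=P_{\bar E}f+Z_i$. Then
$$\hat b_k-b_k=\langle\beta_k,Z_1+Z_2\rangle_q+\langle Z_1-P_kZ_1,Z_2\rangle_q .$$
Hence $|\hat b_k-b_k|\le b_k/2+\Delta$ for all $k\le L$, where
$$\Delta=\sum_{k\le L}\Big(\frac{\langle\beta_k,Z_1+Z_2\rangle_q^2}{2b_k}+|\langle Z_1-P_kZ_1,Z_2\rangle_q|\Big)$$
and $0/0=0$. Put $\sigma^2=2\sup\tilde v/m\le C\rho^2L/n$. By (11) and the conditional independence of $Z_1$ and $Z_2$,
$$\mathbb E[\Delta\mid\text{Step 1}]\le L\sigma^2(1+\bar I)\le C\rho^2L^{5/2}t^{d/2}/n=\rho^2\,o(t^d/n).$$
The definition of $\hat k$ gives
$$2b_{\hat k}+\hat I_{\hat k}^2/n\le4\hat b_{k_0}+\hat I_{k_0}^2/n+4\Delta\le6b_{k_0}+\rho I^2/n+8\Delta .$$

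**The risk.** By (13), $b_{k_0}\le4M^2/n$ and $\|f-P_{\hat k}f\|_q^2\le2b_{\hat k}+2M^2/n$. By (11), the risk given Steps 1 and 2 is at most
$$\|f-P_{\hat k}f\|_q^2+\frac{\rho\hat I_{\hat k}^2}{n'}\le\frac{n\rho}{n'}\Big(\frac{26M^2}n+\frac{\rho I^2}n+8\Delta\Big).$$
Since $n'/n\to1$, its expectation is at most $(1+o(1))I^2/n+o(t^d/n)$. Insert (12) and let $\epsilon\to0$. ∎

## 3 Fixed Training Densities and the Gaussian Kernel

### 3.1 The Cost of a Suboptimal Density

**Theorem 10.** *Let the inputs be i.i.d. with a density $p$ that is bounded away from zero. For every admissible $D$, $f_0\in H(D)$ and $M>0$,*
$$\liminf_{n\to\infty}\frac n{t^d}\inf_{\hat f_n}\sup_{\|f-f_0\|_D\le M}\mathrm{MISE}_n(f)\ge\int_{\mathcal X}\frac{\mathfrak C_D\,q\,v}{p}\in(0,\infty].$$
*If $S=\emptyset$ and $\partial\mathcal X$ lies in the zero set of a nonzero polynomial, then the limit exists and equals this integral.*

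*Proof.* For the lower bound, use (9) with $\Pi$ conditioned on the ball. By the law of large numbers, $\int\theta^2d\nu_n\to\int\theta^2p$. The supremum of $2\int\theta p_D^*-\int\theta^2p$ over continuous $\theta$ is $\int(p_D^*)^2/p$, which gives the claim.

For the upper bound we use Theorem 1.1(ii) of Bandtlow and Nivoche (2022). It states the following for a bounded hyperconvex domain $D'$ and a compact $K\subset D'$. The Kolmogorov widths $d_m$ in $C(K)$ of the unit ball of $H^\infty(D')$ satisfy
$$\liminf_m\,m^{-1/d}\log(1/d_m)\ge2\pi\big(d!/\operatorname{Cap}(K,D')\big)^{1/d},$$
where $\operatorname{Cap}(K,D')$ is the total Monge–Ampère mass of the regularized relative extremal function.

Take $K=\mathcal X$, and let $D'$ be the component of $\{u<s\}$ that contains $\mathcal X$, with $s<1$. By the gluing principle of Appendix B, its extremal function is $u/s$. The measure $(dd^cu)^d$ does not charge the pluripolar set $\partial\mathcal X$ (Bedford and Taylor, 1982). Lemma 3 thus gives
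$$\operatorname{Cap}(\mathcal X,D')=s^{-d}d!\,(2\pi)^d\int\mathfrak C<\infty .$$
The unit ball of $H(D)$ is uniformly bounded on $D'$, so $\|\varphi_m\|_q\le Cd_m$. Letting $s\to1$ yields $\dim E_t(D)\le(1+o(1))t^d\int\mathfrak C$. By Theorem 7 and Scheffé's lemma, $t^{-d}\ell_{E_t(D)}\to\mathfrak C$ in $L^1$.

Now compute $\hat f_{E_t(D),p}$ from $\lceil\sqrt n\rceil$ labels with the zero pilot. Its risk is $O(t^d/\sqrt n)$. Use it as the pilot for the remaining labels. Since $\sup\ell_{E_t(D)}\le Ct^{2d}$ by (2), the pilot's contribution to (11) is negligible. The squared bias is $O(1/n)$ by (4), and the claim follows. ∎

In the case of equality, the relative required sample size of PMN, measured against random test sampling $p=q$, is
$$\varrho=\Big(\int\sqrt{\mathfrak C_Dqv}\Big)^2\Big/\int\mathfrak C_Dv . \tag{14}$$
If $\int\mathfrak C_D=\infty$, random test sampling has a strictly slower rate than optimal sampling.

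### 3.2 Gaussian Process Regression

Let $V$ be Siciak's extremal function of $\mathcal X$. It is the supremum of all psh functions on $\mathbb C^d$ that are at most $\log^+|z|+O(1)$ and nonpositive on $\mathcal X$. It is continuous for our input spaces. The domain $D_1=\{V<1\}$ is admissible with $S=\emptyset$, and its relative extremal function is $V$ (Klimek, 1991, Ch. 5). By Lemma 3, $\mathfrak C_{D_1}=\mu_{\mathcal X}/d!$, where $\mu_{\mathcal X}$ is the density in $\mathcal X^\circ$ of the equilibrium measure $(2\pi)^{-d}(dd^cV)^d$.

**Theorem 11.** *Let $f$ be a centered Gaussian process with covariance $\exp(-\frac12|\Sigma^{-1}(x-x')|^2)$, for a positive definite matrix $\Sigma$. The least Bayes risk over all schemes is asymptotic to*
$$\frac1{d!\,n}\Big(\frac{\log n}{\log\log n}\Big)^d\Big(\int_{\mathcal X}\sqrt{\mu_{\mathcal X}\,q\,v}\Big)^2 .$$
*In particular, it does not depend on $\Sigma$ to first order.*

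*Proof.* Let $\mathcal P_t$ be the real polynomials of degree at most $t$. We use two classical facts (Siciak, 1962).

- Every $P\in\mathcal P_t$ satisfies $|P|\le e^{tV}\sup_{\mathcal X}|P|$.
- Every $g\in H(D_1)$ lies within $e^{-t+o(t)}\|g\|_{D_1}$ of $\mathcal P_t$ in $C(\mathcal X)$. The uniformity in $g$ follows from the uniform boundedness principle.

Together with (16) below, these show that $(\mathcal P_t)$ is matched to $D_1$.

A linear change of variables preserves the integral in the theorem, so we may assume that $\Sigma$ is the identity. Then $f=w\sum_\alpha\zeta_\alpha x^\alpha/\sqrt{\alpha!}$, with $w(x)=e^{-|x|^2/2}$. Put $N=\log n/\log\log n$.

For the lower bound, take $t=(1-\epsilon)N$. Choose $P\in\mathcal P_t$ with $\sup_{\mathcal X}|P-g_{t,x}|=o(1)$, and set $\tilde g_{n,x}=wP/w(x)$. By the first fact and Cauchy's estimates, the coefficients of $P$ are at most $C^t$. Hence $\|\tilde g_{n,x}\|_{\mathbb H}^2\le C^t\lfloor t\rfloor!\le n$ for large $n$. Also $e^{-t|x'-x|^2}w(x')/w(x)\le e^{C/t}$. So (8) holds, and we apply (9) with $\theta\equiv1$.

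For the upper bound, take $t=(1+\epsilon)N$ and $E=w\mathcal P_t$. Then
$$\mathbb E\|f-P_Ef\|_q^2\le\sum_{k>t}C^k/k!\le1/n .$$
The leverage $\ell_E$ equals that of $\mathcal P_t$ for the test density proportional to $qw^2$, so Theorem 7 applies to it. Run Steps 1 and 3 of the algorithm with this $E$. By (11), the Bayes risk is at most
$$\frac1n+\frac{1+o(1)}n\,\mathbb E[\rho^2]\Big(\int\sqrt{\ell_Eqv}\Big)^2 .$$
Here $\mathbb E\rho^2\to1$ under the prior as well, because $f$ is continuous and $\sup_{\mathcal X}|f|$ has all moments. Let $\epsilon\to0$. ∎

## 4 Discussion and Related Work

### 4.1 Properties of the Proposed Sampling Method

The scheme is **optimal** by Theorem 8(b), and **robust** by Theorem 8(a). Optimality is more than a worst-case statement. For $d\ge2$, the scheme has risk $(1+o(1))r_n$ at almost every target, and no given competitor does better outside a null set.

It is **model-agnostic** in two senses. All matched models share the LFC $\mathfrak C_D$ (Theorem 7), and every optimal learner must use $p_D^*$, whatever predictor it fits (Theorem 8(c)).

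It also retains the two further properties that PMN ask for. All but $o(n)$ inputs are drawn in one i.i.d. batch, and the density factorizes into complexity, test relevance and noise.

### 4.2 Related Work

**Active regression.** The question, the notion of LFC and the form of the factorization come from PMN. Panknin et al. (2023) carry their method over to mixtures of Gaussian processes, giving up strict optimality. Efromovich (2008) obtains sharp sequential designs for Sobolev classes, where the design responds to the noise level. Castro et al. (2005) and Bull (2013) prove rate gains for piecewise regular and for detectable functions.

**Estimation of analytic functions.** Exact constants are known for strips (Golubev et al., 1996; Guerre and Tsybakov, 1998) and for ellipses around an interval (Artiles and Levit, 2003), where an explicit basis is available. Ibragimov (2001) studies orders of magnitude for general domains. To our knowledge, the constant for a general domain, the optimal sequential design, and adaptation to the domain are new. Estimating a squared norm by cross products, as in Step 2, is a classical device (Bickel and Ritov, 1988).

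**Optimal design for polynomials.** Studden (1977) studies integrated variance on an interval. Bloom et al. (2011) show that D-optimal designs converge to the equilibrium measure. Sampling in proportion to leverage is the standard choice for stable least squares (Cohen and Migliorati, 2017). For constant $v$, however, $p\propto\mathfrak C_D$ and $p=q$ give the same value of the integral in Theorem 10. The optimum is their normalized geometric mean.

**Pluripotential theory.** The total number of degrees of freedom of holomorphic classes is the subject of Kolmogorov's width problem, solved by Zakharyuta and Nivoche (see Bandtlow and Nivoche, 2022). Sampling requires knowing where these degrees of freedom lie. For Siciak's function of a convex body, the limit and the density formula of Lemma 3 are due to Bedford and Taylor (1986) and Burns et al. (2010). Huang (2026) proves local Paley–Wiener limits and Christoffel asymptotics for polynomial spaces, and we claim no novelty for the polynomial case of Theorem 7. Pairing a local upper bound with a $\bar\partial$-construction follows the strategy used for Bergman kernels, for example by Berman (2009).

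## 5 Examples

In both examples, $q$ is uniform and $v$ is constant.

### 5.1 The Cube

Let $\mathcal X=[-1,1]^d$ and $S=\emptyset$. Let $\Gamma(z)=\log|z+\sqrt{z^2-1}|\ge0$ be the Green function of $[-1,1]$, and let $D$ be the product of the ellipses $\{\Gamma<a_k\}$. The product formula of Edigarian and Poletsky (1997) gives $u=\max_k\Gamma(z_k)/a_k$. Hence $\mathcal B_x$ is a cross-polytope, and
$$\mathfrak C_D(x)=\frac1{d!}\prod_k\frac1{\pi a_k\sqrt{1-x_k^2}},\qquad p_D^*(x)\propto\prod_k(1-x_k^2)^{-1/4}.$$
For $d\ge2$, the local band is not an ellipsoid, so it is not described by a bandwidth matrix for a radial kernel. By (14), $\varrho\approx0.914^d$. Thus the fraction of labels required decays exponentially with the dimension.

### 5.2 Doppler Function

Let $\mathcal X=[0,1]$, $S=\{0,1\}$ and $\gamma<1/2$. For $0<a<\pi$, take the lens
$$D=\{z:|\arg(z/(1-z))|<a\}.$$
The Doppler function $\sqrt{x(1-x)}\sin(2.1\pi/(x+0.05))$, which PMN use up to scaling, lies in $H(D)$. Mapping $D$ to a strip shows that $u=|\arg(z/(1-z))|/a$. Therefore
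$$\mathfrak C_D(x)=\frac1{\pi a\,x(1-x)},\qquad p_D^*(x)=\frac1{\pi\sqrt{x(1-x)}},\qquad r_n=\frac{\pi v}{2a}\,\frac{\log n}n .$$
Here $\int\mathfrak C_D=\infty$. On every ball around the Doppler function, optimal sampling therefore beats random test sampling by a factor that tends to infinity.

This example also shows why one should not simply let $Q\to\infty$ in (1). For $d=1$, $\mathfrak C_Q\propto|f^{(Q+1)}|^{2/(2Q+3)}$. If $\partial D$ is a natural boundary of $f$, the Cauchy–Hadamard formula suggests the limit $1/\operatorname{dist}(x,\partial D)$. For $a=\pi/2$ this is $1/\min(x,1-x)$, which is not proportional to $\mathfrak C_D$. By Theorem 10, the resulting density is strictly suboptimal.

## 6 Conclusion and Outlook

For analytic targets, the true local function complexity is a Monge–Ampère density. It determines the best possible risk and the unique limiting design, and both are attainable without knowing the domain of holomorphy.

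The results are asymptotic, the convergence is slow, and the algorithm is not designed for computational efficiency. We assume Gaussian noise and a known finite singular set, at which the target vanishes. Unknown singular sets and singularities along hypersurfaces remain open. Our results do not address the conjecture of PMN for indefinite functions of finite smoothness.

## Appendix A. A Priori Bounds

Since the boundary is Lipschitz, there is a parallelepiped such that every point of $\mathcal X$ is a vertex of a congruent copy contained in $\mathcal X$. We call similar copies of it that lie in $\mathcal X$ *cells*.

*Proof of Lemma 2.* The mean value inequality gives $|g|\le C\delta(x)^\gamma\|g\|_{T_j}$ on $B(x,\delta(x)/2j)$. This contains the first bound in (2).

Let $P$ be the Taylor polynomial of $g$ at $x$ of degree less than $N$, with $P=0$ for $N=0$. Cauchy's estimates on complex lines give
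$$|g-P|\le C4^{-N}\delta(x)^\gamma\|g\|_{T_j}\quad\text{on }B(x,\delta(x)/8j). \tag{15}$$
This ball contains a cell $Y$ with vertex $x$ and volume at least $c\,\delta(x)^d$. Expansion in products of Legendre polynomials gives
$$\sup_Y|P|\le N^d(\operatorname{vol}Y)^{-1/2}\|P\|_{L^2(Y)}. \tag{16}$$
For $N\ge1$ we have $P(x)=g(x)$, so (15) and (16) give the second bound in (2).

For (3) it suffices to treat finite-dimensional $E$. The shell $A_i=\{x\in\mathcal X:2^{-i-1}<\delta(x)\le2^{-i}\}$ has volume at most $C2^{-id}$. It is covered by at most $C$ of the balls in (15), with centers in $A_i$.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of the form $\int_{A_i}g^2q$ relative to $\|g\|_q^2$ on $E$. The vanishing of the Taylor polynomials at the centers imposes at most $CN^d$ linear conditions. By (15) and the min-max principle,
$$\sigma_k\le\min\big(1,\;C16^{-N}e^{2t}2^{-2i\gamma}\big)\qquad\text{for }k>CN^d,\ N\ge0 .$$
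Therefore
$$\int_{A_i}\ell_E=\sum_k\sigma_k\le C\min(t^d,e^{2t}2^{-2i\gamma}).$$
Summing over $i$ bounds $\dim E$. The Cauchy–Schwarz inequality on each shell gives the second bound in (3), with $\omega_j(s)=C\sum_i\min(s,2^{-id})^{1/2}$, summed over the nonempty shells. ∎

## Appendix B. The Extremal Function

Call the functions $\phi$ in (5) *competitors*.

**Lemma B1.** *The function $u$ is a competitor, is continuous on $D\setminus S$, and satisfies $u(\bar z)=u(z)\ge|\operatorname{Im}z|/R$. For each $\epsilon>0$, we have $u\le\epsilon$ on some $T_j$.*

*Moreover, there are compact sets $K_m\subset\mathcal X\setminus S$ whose extremal functions $u_m$, defined as in (5), are continuous and psh, have compact sublevel sets $\{u_m\le s\}$ for $s<1$, and converge to $u$ locally uniformly on $D\setminus S$.*

*Proof.* The symmetry is clear, and $|\operatorname{Im}z|/R$ is a competitor.

Take a cell with vertex $x\in\mathcal X\setminus S$ and diameter $c\,\delta(x)$, and choose affine coordinates in which it is $[-1,1]^d$. For small $c$, independent of $x$, the cell avoids $S$ and $D$ contains $\{\max_k\Gamma(z_k)\le1\}$, with $\Gamma$ as in Sec. 5.1. The maximum principle, applied in one variable at a time, gives $\phi\le\sum_k\Gamma(z_k)$ on this set for every competitor.

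This proves the claim about $T_j$. It also shows that the upper semicontinuous regularization of $u$ is a competitor, and hence equals $u$.

Let $K_m$ be the union of all cells of diameter $c/m$ that meet $\{\delta\ge1/m\}$. It is compact, avoids $S$, and contains $\mathcal X\cap\{\delta\ge1/m\}$. By the same cell bound, the regularization of $u_m$ vanishes on $K_m$. On a hyperconvex domain, this implies that $u_m$ is continuous and psh and tends to $1$ at $\partial D$ (Klimek, 1991, Sec. 4.5).

With $\Lambda=1+\sup_D\delta$, the function $u_m+\log(\delta/\Lambda)/\log(\Lambda m)$ is a competitor for $u$. Hence
$$u\le u_m\le u+\frac{\log(\Lambda/\delta)}{\log(\Lambda m)},$$
which gives the remaining claims. ∎

**Gluing principle.** Let $O\Subset D$ be open, and let $\phi$ be psh near $\bar O$. If $\phi\le u$ on $\partial O$ and $\phi\le0$ on $O\cap\mathcal X\setminus S$, then $\phi\le u$ on $O$. Indeed, replacing $u$ by $\max(\phi,u)$ on $O$ yields a competitor. The same holds for $u_m$, with $K_m$ in place of $\mathcal X\setminus S$.

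*Proof of Lemma 3.* Fix $x_0\in\mathcal X_0$. Choose $r$ such that the closure of $B(x_0,3r)$ lies in $D\setminus S$ and its real points lie in $\mathcal X_0$. Let $\omega$ be the modulus of continuity of $u$ on this closed ball. For real $x$, the function
$$\pi_x(z)=\operatorname{Re}(z-x)^2=|z-x|^2-2|\operatorname{Im}z|^2$$
is pluriharmonic.

**Translations.** Let $x,a\in\mathbb R^d$ with $|x-x_0|\le r$ and $|a|\le r$, and put $\eta=\omega(|a|)/r^2$. On $\partial B(x,r)$ we have $\pi_x\ge r^2-2rRu$, and hence
$$u(\cdot+a)-\eta\pi_x\le(1+2rR\eta)\,u .$$
The left side is psh and is nonpositive at the real points of the ball. By the gluing principle, the inequality holds throughout the ball. Since $\pi_x(x+iy)\le0$, we obtain
$$u(x+a+iy)\le\big(1+2R\,\omega(|a|)/r\big)\,u(x+iy),\qquad|y|<r. \tag{17}$$

**Convexity.** Let $\Phi(y)$ be the maximum of $(u-\pi_{x_0})(x'+iy)$ over real $x'$ with $|x'-x_0|\le r$. Any maximizer satisfies $|x'-x_0|^2\le\omega(|y|)$. So, for $z$ near $x_0$,
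$$\Phi(\operatorname{Im}z)=\max_{a\in\mathbb R^d,\ |a|\le r/2}(u-\pi_{x_0})(z+a).$$
The right side is continuous and psh. A psh function of $\operatorname{Im}z$ alone is convex, so $\Phi$ is convex near $0$.

Since $\Phi(0)=0$, we have $\Phi(y)=h(y)+o(|y|)$, where $h$ is the directional derivative of $\Phi$ at $0$. It is sublinear, even, and at least $|\cdot|/R$, so it is a norm. Applying (17) to the maximizer gives
$$u(x_0+iy)\le\Phi(y)-|y|^2\le(1+o(1))\,u(x_0+iy).$$
Thus $u(x_0+iy)=(1+o(1))h(y)$. Applying (17) in both directions between $x_0$ and $x'$ proves the first claim, with $h_{x_0}=h$.

**The measure.** By the gluing principle, $u$ is maximal on $D\setminus\mathcal X$, so $(dd^cu)^d$ vanishes there. For $x\in\mathcal X_0$, the functions $u(x+sz)/s$ converge locally uniformly to $h_x(\operatorname{Im}z)$ as $s\downarrow0$. Their Monge–Ampère measures therefore converge weakly (Klimek, 1991, Ch. 3–4).

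For smooth convex $h$, we have $(dd^ch(\operatorname{Im}z))^d=d!\det(\nabla^2h)\,dx\,dy$. By approximation, the limit measure is $d!\operatorname{vol}(\mathcal B_x)$ times Lebesgue measure on $\mathbb R^d$. Undoing the scaling shows that $(dd^cu)^d$ has the finite symmetric derivative $d!\operatorname{vol}(\mathcal B_x)$ at every $x\in\mathcal X_0$. It is therefore absolutely continuous on $\mathcal X_0$, with this density. ∎

## Appendix C. The Local Frequency Band

*Proof of Lemma 5.* By compactness, it suffices to treat the points near a single $x_0\in\mathcal X_0$, with $1+C\epsilon$ in place of $1+\epsilon$ and $C$ depending only on $d$. Write $h=h_{x_0}$. Choose $r\le\epsilon/R$ so small that the set
$$U=\{x'+iy:|x'-x_0|\le r,\ |y|\le r\}\subset D\setminus S$$
has the following properties:

- its real part $U_{\mathbb R}$ lies in $\mathcal X_0$;
- $q$ and $\mathfrak C$ vary by at most a factor $1+\epsilon$ on $U_{\mathbb R}$;
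- $u\le(1+\epsilon)h(y)\le1/2$ on $U$.

Put $c_0=\min(\epsilon r/R,r^2/16)$ and $\eta=c_0/4$. By Lemma B1, there are $m$ and $s<1$ such that $u_m<s$ and $u_m/s\le u+\eta/2$ on $U$. Let $\mathcal Z=\{u_m\le s\}$.

**Growth.** Take $g\in E_t$ with $\|g\|_q=1$. By the mean value inequality, and by (2) with $N=\lceil t\rceil$, there is $\tau=o(t)$, independent of $g$, such that $\log|g|\le t+\tau$ on $\mathcal Z$ and $\log|g|\le\tau$ on $K_m$. The gluing principle gives $s(\log|g|-\tau)/t\le u_m$ on $\{u_m<s\}$. Hence $\log|g|\le t(u+\eta)$ on $U$ for large $t$.

For real $x$ with $|x-x_0|\le r/2$, put $G(z)=g(z)e^{-t(z-x)^2}$. Since $|y|^2\le\epsilon h(y)$ on $U$,
$$|G(x'+iy)|\le\exp\big(t[\eta+(1+2\epsilon)h(y)-|x'-x|^2]\big)\quad\text{on }U. \tag{18}$$
Let $0\le\chi\le1$ be smooth, supported in the interior of $U_{\mathbb R}$, and equal to $1$ where $|x'-x_0|\le3r/4$.

**Frequencies outside the band.** Suppose that $\xi\notin(1+3\epsilon)t\mathcal B_{x_0}$. Then some unit vector $\vartheta$ satisfies $\xi\cdot\vartheta>(1+3\epsilon)t\,h(\vartheta)$.

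Integrate $G(z)e^{-i\xi\cdot z}$ over $U_{\mathbb R}$ along chords parallel to $\vartheta$. By Cauchy's theorem, each chord may be replaced by the other three sides of the rectangle that it spans with the vector $-ir\vartheta$. On the far side, $\epsilon h(y)\ge c_0$. On the two lateral sides, $|x'-x|^2\ge c_0$. By (18), the integrand is at most $e^{t(\eta-c_0)}$ on all three. The same bound holds for $G$ on the part of $U_{\mathbb R}$ where $\chi\ne1$. Hence
$$|\widehat{\chi G}(\xi)|\le Ce^{t(\eta-c_0)}.$$

On the other hand, (18) and Cauchy's estimates on balls of radius $1/t$ bound the derivatives of $\chi G$. Integration by parts then gives
$$|\widehat{\chi G}(\xi)|\le Ct^{2d+2}e^{t\eta}(1+|\xi|)^{-2d-2}.$$
The geometric mean of these two bounds is $Ct^{d+1}e^{-tc_0/4}(1+|\xi|)^{-d-1}$, whose integral is $o(1)$.

**Conclusion.** Fourier inversion at $x$, the Cauchy–Schwarz inequality on the band, and Plancherel's theorem yield
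$$|g(x)|\le\big((1+3\epsilon)^dt^d\mathfrak C(x_0)\big)^{1/2}\|\chi G\|_{L^2}+o(1).$$
Since $|\chi G|\le|g|$ on $U_{\mathbb R}$, we have $q(x)\|\chi G\|_{L^2}^2\le1+\epsilon$. Taking the supremum over $g$ proves the lemma. ∎

*Proof of Lemma 6.* We use the following consequence of Hörmander (1990, Theorem 4.4.2). Let $D$ be bounded and pseudoconvex, let $\varphi$ be psh on $D$, and let $\beta$ be a $\bar\partial$-closed $(0,1)$-form. Then some $w$ satisfies
$$\bar\partial w=\beta,\qquad \int_D|w|^2e^{-\varphi}\le C_D\int_D|\beta|^2e^{-\varphi},$$
provided that the right side is finite. Hyperconvex domains are pseudoconvex.

If $a(x,\cdot)=0$, take $g_{t,x}=0$. By Lemma 3 and compactness, there are $s\in(0,1)$ and $r>0$ with the following properties. For $(x,\xi)\in\operatorname{supp}a$, the balls $B(x,2r)$ lie in a fixed compact subset of $D\setminus S$, and
$$|\xi\cdot y|+2|y|^2\le s\,u(z)\qquad\text{for }z\in B(x,2r),\ y=\operatorname{Im}z .$$
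The entire function $\Psi(z)=t^d\kappa_x(t(z-x))e^{-t(z-x)^2}$ therefore satisfies
$$|\Psi(z)|\le Ct^d\exp\big(t[s\,u(z)-|z-x|^2]\big)\quad\text{on }B(x,2r). \tag{19}$$

Let $\chi$ be the translate by $x$ of a fixed smooth cutoff, equal to $1$ on $B(x,r)$ and supported in $B(x,2r)$. Solve $\bar\partial w=\Psi\,\bar\partial\chi$ with the psh weight $\varphi=2tsu+(2d+2\gamma)\log\delta$. By (19),
$$\int_D|w|^2e^{-2tsu}\delta^{-2d-2\gamma}\le Ct^{2d}e^{-2tr^2}. \tag{20}$$
The function $g=\chi\Psi-w$ is holomorphic. Since $u\le1$, it satisfies $\|g\|_D\le Ct^de^{st}$.

By Lemma B1, choose $j$ such that $T_j\subset D$, $u\le r^2/32$ on $T_j$, and $\delta/j\le r/4$ on $\mathcal X$. For $x'\in\mathcal X\setminus S$, let $B'=B(x',\delta(x')/j)$. By (20), the root mean square of $w$ over $B'$ is at most $Ct^de^{-tr^2/2}$. There are two cases.

- If $|x'-x|\le r/2$, then $g-\Psi=-w$ is holomorphic on $B'$. The mean value inequality gives $|g(x')-\Psi(x')|\le Ct^de^{-tr^2/2}$.
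- If $|x'-x|>r/2$, then $|\chi\Psi|\le Ct^de^{-tr^2/32}$ on $B'$ by (19). The mean value inequality gives $|g(x')|\le Ct^de^{-tr^2/32}$. Also $|\Psi(x')|\le Ct^de^{-tr^2/4}$, since $x'$ is real.

Finally, put $g_{t,x}(z)=\frac12\big(g(z)+\overline{g(\bar z)}\big)\in H(D)$. The function $\Psi$ is real on $\mathbb R^d$, so the bounds persist, and they extend to $S$ by continuity. Any $c<\min(1-s,r^2/32)$ works for large $t$. ∎
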